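# A short proof of the expected run-time bound for nonconvex optimization with early stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Flynn, Yu, Malik, D'Imperio and Yoo (2020) bounded the expected number of iterations that biased stochastic gradient descent (SGD) performs before the gradient of a validation function, tested once per epoch, becomes small. This paper gives a shorter proof. We add a multiple of the bias bound to the training loss, and show that the resulting potential loses a fixed amount, on average, in every epoch that is run. The run-time bound then follows from one telescoping sum. The argument uses no martingale theory, and it gives a smaller bound under a weaker hypothesis. Finally, we use the same method to reduce the dependence on the epoch length from quadratic to linear.

## 1 INTRODUCTION

The setting of this paper is the problem

$$\min_{x\in\mathbb{R}^d} f_T(x), \tag{1}$$

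where the training function $f_T$ is smooth but need not be convex. SGD with early stopping works on (1) in epochs of $m$ iterations. Before each epoch it evaluates the gradient of a validation function $f_V$, and it halts if the squared norm is at most $\epsilon$. The number of iterations is therefore random.

The main result of Flynn et al. (2020), their Proposition 10, bounds the mean of this number. It allows the updates to be biased, provided the bias obeys a geometric drift condition, and it underlies their guarantees for both SGD and decentralized SGD.

Their proof sums a descent inequality up to a truncated stopping time, and then estimates the resulting sums of random length one by one. Three of these are handled by the optional stopping theorem. The accumulated bias is bounded by solving an inequality in which it appears on both sides. The validation gradients are brought in by counting the test times from above and from below.

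These estimates can be avoided. If the bias is made part of the quantity being decreased, it cancels within a single iteration. If time is measured in epochs, each sum over iterations has the fixed length $m$.

**Main contributions.**

- We give a short, self-contained proof of a run-time bound for biased SGD (Proposition 7). It implies the result of Flynn et al. with the same assumptions, step-sizes and constants (Corollary 8).
- The bound halves the smallest threshold $\epsilon$ permitted by a given distance between the training and validation sets. No further reduction is possible (Example 9).
- For step-sizes up to $1/(mL)$, where $L$ is the smoothness constant, we show that the epoch length in the bound can be replaced by an absolute constant (Proposition 10). The resulting complexity is linear in $m$ (Corollary 11), which answers a question of Flynn et al. The main proof does not depend on this extension.

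### 1.1 Related work

Stochastic approximation originates with Robbins and Monro (1951). Bertsekas and Tsitsiklis (2000) proved asymptotic convergence of gradient methods with errors. Section 4 borrows a familiar idea from such analyses, namely that a large gradient stays large over a short window. Ghadimi and Lan (2013) gave non-asymptotic guarantees for a randomly selected iterate. Our one-step estimate is a variant of the standard bias–variance calculation, as in Lemma 2 of Ajalloeian and Stich (2020).

Bounding a mean hitting time by the initial value of a potential, divided by its drift, is the method of Foster (1953). It is also known as the additive drift theorem (He and Yao, 2001), and drift over several steps is treated by Meyn and Tweedie (1994). Our final telescoping sum is essentially the elementary proof of that theorem; see Lengler and Steger (2018). Potentials that add a multiple of a contracting error to the objective are standard in the analysis of error feedback, and ours has the form used by Richtárik et al. (2021).

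Stopping times of gradient methods have also been studied directly. Chen et al. (2020) bound hitting times of stationary points for Langevin dynamics. Baghal et al. (2020) use a drift function to analyze a termination test in binary classification. Patel (2020) shows that gradient-based tests, made at selected iterations, are eventually triggered. Berahas et al. (2026) derive expected stopping times from a general descent inequality for inexact oracles.

The individual tools used here are thus known. Our contribution is to combine them so that the drifting bias, the periodic test and the validation function are handled together. The only earlier proof we know for this setting is that of Flynn et al.

## 2 PRELIMINARIES

All assumptions in this paper are those of Flynn et al. (2020). We write $f(y,x)$ for the loss of the parameter $x\in\mathbb{R}^d$ on the example $y\in\mathbb{R}^q$.

**Assumption 1.** The loss satisfies $f\ge f^*$ for some $f^*\in\mathbb{R}$, and for all $y,x,x'$,
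$$\|\nabla_x f(y,x)-\nabla_x f(y,x')\|\le L\|x-x'\|.$$

**Assumption 2.** For finite sets $Y_T,Y_V\subseteq\mathbb{R}^q$ of sizes $n_T$ and $n_V$,
$$f_T(x)=\frac1{n_T}\sum_{y\in Y_T}f(y,x),\qquad f_V(x)=\frac1{n_V}\sum_{y\in Y_V}f(y,x).$$

Since $\nabla f_T$ is $L$-Lipschitz, integrating it along a segment gives the usual inequality (Nesterov, 2004, Lemma 1.2.3)

$$f_T(x+u)\le f_T(x)+\nabla f_T(x)^\top u+\frac L2\|u\|^2. \tag{2}$$

**Assumption 3.** For all $x,y,y'$,
$$\|\nabla_x f(y,x)-\nabla_x f(y',x)\|\le G\|y-y'\|.$$

Let $\mu_T$ and $\mu_V$ be the uniform distributions on $Y_T$ and $Y_V$. Their Wasserstein distance $d_1(\mu_V,\mu_T)$ is the infimum of $\mathbb{E}\|y-y'\|$ over random pairs with $y\sim\mu_V$ and $y'\sim\mu_T$. We abbreviate
$$D=G\,d_1(\mu_V,\mu_T).$$
For any such pair, $\nabla f_V(x)-\nabla f_T(x)=\mathbb{E}[\nabla_x f(y,x)-\nabla_x f(y',x)]$ has norm at most $G\,\mathbb{E}\|y-y'\|$. Hence, for every $x$,

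$$\|\nabla f_V(x)-\nabla f_T(x)\|\le D. \tag{3}$$

**Definition 4.** One *incremental first-order oracle (IFO) call* is one evaluation of $f$ and $\nabla_x f$ at a single pair $(y,x)$.

## 3 BIASED SGD

The procedure has a step-size $\eta>0$, an epoch length $m\ge1$ and a threshold $\epsilon>0$.

> **Algorithm 1.** SGD with early stopping
>
> Given $x_1\in\mathbb{R}^d$, repeat for $k=0,1,2,\dots$:
> 1. If $\|\nabla f_V(x_{km+1})\|^2\le\epsilon$, return $x_{km+1}$.
> 2. For $t=km+1,\dots,km+m$, set $x_{t+1}=x_t-\eta h_t$.

For the analysis, the recursion defines $x_t$ for all $t\geq 1$. The index of the returned point is
$$\tau(\epsilon)=\inf\{t\ge1 : t\equiv1 \ (\mathrm{mod}\ m),\ \|\nabla f_V(x_t)\|^2\le\epsilon\}.$$

Each direction has the form $h_t=v_t+\Delta_t$, with a gradient estimate $v_t$ and an error $\Delta_t$. Both sequences are adapted to a filtration $\{\mathcal F_t\}_{t\ge0}$, so $x_t$ is $\mathcal F_{t-1}$-measurable. We treat $x_1$ as fixed. If it is random and $\mathcal F_0$-measurable, read every expectation as conditional on $\mathcal F_0$.

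Write $g_t=\nabla f_T(x_t)$ and $\mathbb{E}_t=\mathbb{E}[\,\cdot\mid\mathcal F_{t-1}]$. For a random vector $z$, put
$$\operatorname{Var}_t(z)=\mathbb{E}_t\|z-\mathbb{E}_tz\|^2=\mathbb{E}_t\|z\|^2-\|\mathbb{E}_tz\|^2.$$

**Assumption 5.** For all $t\ge1$, $\ \mathbb{E}_tv_t=g_t$ and $\operatorname{Var}_t(v_t)\le\sigma_v^2$.

**Assumption 6.** There are constants $\alpha\in[0,1)$ and $\beta\ge0$, and adapted sequences $V_t$ and $U_t$, such that $V_1\le\beta$ and, for all $t\ge1$,
$$\|\Delta_t\|^2\le V_t,\qquad V_{t+1}\le\alpha V_t+U_t,\qquad \mathbb{E}_tU_t\le\beta.$$

Because $\nabla f_T$ grows at most linearly, induction shows that $V_t$ is integrable and that $h_t$ and $x_t$ are square integrable. By (2), $f_T(x_t)$ is integrable too.

The bound is stated in terms of two constants:
$$K=\frac{2(f_T(x_1)-f^*)}{\eta}+\frac{2\beta}{1-\alpha},\qquad b=2L\eta\sigma_v^2+\frac{2\beta}{1-\alpha}.$$

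**Proposition 7.** *Under Assumptions 1, 2, 3, 5 and 6, suppose that $\eta\le1/L$ and $\sqrt\epsilon>D+\sqrt{mb}$. Then*
$$\mathbb{E}[\tau(\epsilon)]\le1+\frac{mK}{(\sqrt\epsilon-D)^2-mb},$$
*and almost surely $\|\nabla f_T(x_{\tau(\epsilon)})\|^2\le(\sqrt\epsilon+D)^2$.*

*Proof.* Define the potential
$$\Phi_t=\frac2\eta\big(f_T(x_t)-f^*\big)+\frac{2}{1-\alpha}V_t .$$
It is nonnegative, and $\Phi_1\le K$.

*One iteration.* Let $\bar h_t=\mathbb{E}_th_t=g_t+\mathbb{E}_t\Delta_t$. Then

$$
\begin{aligned}
\frac2\eta\,\mathbb{E}_t[f_T(x_{t+1})-f_T(x_t)]
&\le-2g_t^\top\bar h_t+\|\bar h_t\|^2+L\eta\operatorname{Var}_t(h_t)\\
&\le-\|g_t\|^2+\|\mathbb{E}_t\Delta_t\|^2+2L\eta\big(\sigma_v^2+\operatorname{Var}_t(\Delta_t)\big)\\
&\le-\|g_t\|^2+2L\eta\sigma_v^2+2\,\mathbb{E}_tV_t .
\end{aligned}\tag{4}
$$

The first line is (2) with $L\eta\le1$. The second completes the square and uses $\operatorname{Var}_t(h_t)\le2\operatorname{Var}_t(v_t)+2\operatorname{Var}_t(\Delta_t)$. The third uses $L\eta\le1$ and $\|\mathbb{E}_t\Delta_t\|^2+\operatorname{Var}_t(\Delta_t)\le\mathbb{E}_tV_t$. By Assumption 6,

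$$\frac1{1-\alpha}\,\mathbb{E}_t[V_{t+1}-V_t]\le-\mathbb{E}_tV_t+\frac\beta{1-\alpha}. \tag{5}$$

Adding twice (5) to (4) cancels the bias term and leaves

$$\mathbb{E}_t[\Phi_{t+1}-\Phi_t]\le b-\|g_t\|^2. \tag{6}$$

*One epoch.* For $k\ge0$, let $A_k=\{\tau(\epsilon)>km+1\}\in\mathcal F_{km}$ be the event that epoch $k$ is run. On $A_k$ the test at $x_{km+1}$ has failed, so $\|g_{km+1}\|>\sqrt\epsilon-D>0$ by (3). Integrate (6) over $A_k$ and sum over $t=km+1,\dots,km+m$, keeping only the first gradient. With $\gamma=(\sqrt\epsilon-D)^2-mb>0$, this gives

$$\mathbb{E}\big[(\Phi_{(k+1)m+1}-\Phi_{km+1})1_{A_k}\big]\le-\gamma\,\mathbb{P}(A_k). \tag{7}$$

*All epochs.* Put $a_k=\mathbb{E}[\Phi_{km+1}1_{A_k}]\ge0$. Since $A_{k+1}\subseteq A_k$ and the potential is nonnegative, (7) implies $\gamma\,\mathbb{P}(A_k)\le a_k-a_{k+1}$. Also $\tau(\epsilon)=1+m\sum_{k\ge0}1_{A_k}$, even when $\tau(\epsilon)=\infty$. Therefore
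$$\mathbb{E}[\tau(\epsilon)]=1+m\sum_{k\ge0}\mathbb{P}(A_k)\le1+\frac{m\,a_0}{\gamma}\le1+\frac{mK}{\gamma}.$$
In particular $\tau(\epsilon)$ is almost surely finite, and (3) gives $\|\nabla f_T(x_{\tau(\epsilon)})\|\le\sqrt\epsilon+D$. ∎

The result of Flynn et al. follows by weakening this bound.

**Corollary 8** (Flynn et al., 2020, Proposition 10). *Under Assumptions 1, 2, 3, 5 and 6, with $D=G\,d_1(\mu_V,\mu_T)$, suppose that $\eta\le1/L$ and*
$$\epsilon-4Lm\eta\sigma_v^2-4m\beta/(1-\alpha)-2D^2>0.$$
*Then*
$$\mathbb{E}[\tau(\epsilon)]\le\frac{D^2+2(f_T(x_1)-f^*)/\eta+\epsilon+2\beta/(1-\alpha)}{\epsilon/(2m)-2L\eta\sigma_v^2-2\beta/(1-\alpha)-D^2/m},$$
*and almost surely $\|\nabla f_T(x_{\tau(\epsilon)})\|^2\le(\sqrt\epsilon+D)^2$.*

*Proof.* Call the denominator $Q$. The hypothesis says that $Q>0$. Hence $\sqrt\epsilon>D$, and
$$(\sqrt\epsilon-D)^2-mb=mQ+\tfrac12(\sqrt\epsilon-2D)^2\ge mQ>0.$$
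Proposition 7 now applies and gives $\mathbb{E}[\tau(\epsilon)]\le(K+Q)/Q$. Finally, $Q\le\epsilon/(2m)\le\epsilon+D^2$. ∎

The last line also gives the version with $\epsilon/(2m)$ in place of $\epsilon$ in the numerator, which Flynn et al. use in their applications to SGD and decentralized SGD.

As $b\to0$, the hypothesis of Corollary 8 becomes $\epsilon>2D^2$, while that of Proposition 7 becomes $\epsilon>D^2$. The value $D^2$ cannot be lowered.

**Example 9.** Let $q=d=1$, $f(y,x)=(x-y)^2/2$, $Y_T=\{0\}$ and $Y_V=\{c\}$ with $c>0$. Then $L=G=1$ and $D=c$. Exact gradient descent from $x_1=0$ never moves, and $|\nabla f_V(0)|^2=D^2$. So $\tau(\epsilon)=\infty$ whenever $\epsilon<D^2$.

## 4 EPOCH LENGTH

The factor $m$ in Proposition 7 arises because (7) keeps only one gradient per epoch. When $mL\eta\le1$, the other gradients in the epoch are on average comparable to the first, up to noise and bias. Keeping them allows $m$ to be replaced by $9$. The proofs for this section are in the appendix.

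**Proposition 10.** *Under Assumptions 1, 2, 3, 5 and 6, suppose that $\eta\le1/(mL)$ and $\sqrt\epsilon>D+3\sqrt b$. Then*
$$\mathbb{E}[\tau(\epsilon)]\le1+\frac{9K}{(\sqrt\epsilon-D)^2-9b}.$$

For unbiased SGD this gives the following count of IFO calls.

**Corollary 11.** *Under Assumptions 1, 2, 3 and 5, with $\sigma_v>0$, suppose that $\Delta_t=0$ and that each $v_t$ costs one IFO call. Let $r=\sqrt\epsilon-D>0$ and*
$$\eta=\frac1L\min\Big\{\frac1m,\frac{r^2}{36\sigma_v^2}\Big\}.$$
*Then the number of IFO calls made by Algorithm 1 satisfies*
$$\mathbb{E}[\mathrm{IFO}(\epsilon)]\le n_V+\Big(1+\frac{n_V}m\Big)\frac{36L(f_T(x_1)-f^*)}{r^2}\max\Big\{m,\frac{36\sigma_v^2}{r^2}\Big\}.$$

For comparison, take $D=0$ and $\epsilon\le1$. Corollary 12 of Flynn et al. gives $\mathcal O((mn_V+m^2)/\epsilon^2)$ calls, and they ask whether the quadratic growth in $m$ can be relaxed. The bound above grows linearly in $m$, and for $m=n_V$ it is $\mathcal O(n_V/\epsilon+1/\epsilon^2)$.

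## 5 DISCUSSION

The run-time bound for biased SGD rests on inequality (6). On average, each iteration adds at most $b$ to the potential, and each failed validation test removes at least $(\sqrt\epsilon-D)^2$. The potential starts at no more than $K$ and cannot become negative, which limits the expected number of failed tests.

Flynn et al. also ask whether the step-size can be chosen independently of the epoch length. Corollary 11 does this for all $m\le36\sigma_v^2/r^2$. We have not settled the question for longer epochs.

## APPENDIX: ANALYSIS OF THE EPOCH LENGTH

### Proof of Proposition 10

Let $r=\sqrt\epsilon-D$ and $\Psi_t=\Phi_t+V_t/(1-\alpha)$. Then $\Psi_t\ge0$ and $\Psi_1\le3K/2$. Adding (5) to (6) gives

$$\mathbb{E}_t[\Psi_{t+1}-\Psi_t]\le b+\frac\beta{1-\alpha}-\mathbb{E}_t\big[\|g_t\|^2+V_t\big]. \tag{8}$$

Fix $k\ge0$, and let $s=km+1$ and $I=\{s,\dots,s+m-1\}$. For $t\in I$, put $S_t=\sum_{j=s}^{t-1}(v_j-g_j)$. By smoothness and $L\eta\le1/m$,
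$$\|g_s\|\le\|g_t\|+L\|x_t-x_s\|\le\|g_t\|+\frac1m\sum_{j\in I}\big(\|g_j\|+\|\Delta_j\|\big)+L\eta\|S_t\|.$$
Averaging over $t\in I$, we obtain
$$\|g_s\|\le\frac1m\sum_{t\in I}\big(2\|g_t\|+\|\Delta_t\|+L\eta\|S_t\|\big).$$
The Cauchy–Schwarz inequality, with $2^2+1^2+1^2=6$, then yields
$$\frac m6\|g_s\|^2\le\sum_{t\in I}\big(\|g_t\|^2+V_t+L^2\eta^2\|S_t\|^2\big).$$

By Assumption 5, the summands of $S_t$ are orthogonal given $\mathcal F_{km}$. Hence
$$L^2\eta^2\,\mathbb{E}_s\|S_t\|^2\le L^2\eta^2m\sigma_v^2\le L\eta\sigma_v^2.$$
Since $\|g_s\|>r$ on $A_k\in\mathcal F_{km}$, it follows that

$$\sum_{t\in I}\mathbb{E}\big[(\|g_t\|^2+V_t)1_{A_k}\big]\ge m\Big(\frac{r^2}6-L\eta\sigma_v^2\Big)\mathbb{P}(A_k). \tag{9}$$

Integrate (8) over $A_k$, sum over $t\in I$, and insert (9). Because $L\eta\sigma_v^2+\beta/(1-\alpha)=b/2$, the result is
$$\mathbb{E}\big[(\Psi_{s+m}-\Psi_s)1_{A_k}\big]\le-\frac m6(r^2-9b)\,\mathbb{P}(A_k).$$
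This is (7) for $\Psi$, with $\gamma=m(r^2-9b)/6>0$. The last step in the proof of Proposition 7 gives
$$\mathbb{E}[\tau(\epsilon)]\le1+\frac m\gamma\cdot\frac{3K}2=1+\frac{9K}{r^2-9b}.\qquad∎$$

### Proof of Corollary 11

Assumption 6 holds with $V_t=U_t=0$ and $\alpha=\beta=0$. The choice of $\eta$ ensures that $\eta\le1/(mL)$ and $9b=18L\eta\sigma_v^2\le r^2/2$. By Proposition 10,
$$\mathbb{E}[\tau(\epsilon)-1]\le\frac{36(f_T(x_1)-f^*)}{\eta r^2}.$$
The algorithm makes $\tau(\epsilon)-1$ updates, each costing one call, and $1+(\tau(\epsilon)-1)/m$ tests, each costing $n_V$ calls. Thus
$$\mathrm{IFO}(\epsilon)=n_V+\Big(1+\frac{n_V}{m}\Big)(\tau(\epsilon)-1).$$
Taking expectations and substituting the value of $\eta$ proves the claim. ∎
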